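\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oracle Complexity of Occupation-Measure Mean-Field Control:\\
A Centered Frank--Wolfe Method and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex mean-field control problems can be solved through a sequence of single-agent optimal control problems. Frank--Wolfe methods over occupation measures guarantee an error of $\mathcal O(1/k)$ after $k$ calls to such an oracle. This paper determines the best possible worst-case rate. For the Gaussian interaction kernel, a change to the corrective step of the fully-corrective method gives an error of $\mathcal O(1/k^3)$. This holds for nonlinear dynamics on compact state and control sets, with arbitrary continuous costs and any initial distribution. If positions in $\R^d$ have $m$ bounded time derivatives, the rate improves to $k^{-1-2m}$. For a Mat\'ern kernel of smoothness $r\ne m(d+1)$ it is $k^{-1-2\min\{m,\,r/(d+1)\}}$. For $d\ge2$ these rates are optimal up to constants, already for a chain of integrators. In the worst case, no randomized algorithm with $k$ oracle calls does better, and neither does any mixture of $k$ trajectories. The upper bounds follow from a general theorem on smooth convex minimization over sets with decaying Kolmogorov widths, and the method does not need to know the widths. All bounds count oracle calls. Between calls, the method solves a convex log-determinant program.
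\end{abstract}

\section{Introduction}

Planning for a large swarm is tractable when it can be broken into planning problems for single agents. Mean-field control provides such a decomposition. A coordinator announces a congestion potential, each agent computes an optimal trajectory against it, and the coordinator combines the answers. Every round requires the solution of nonlinear optimal control problems, so the number of rounds is a basic measure of cost.

Several methods have this form. Fictitious play was analyzed for potential mean-field games in \cite{CH} and related to the conditional gradient method in \cite{LP}. Frank--Wolfe (FW) methods for large aggregative problems were studied in \cite{Bonnans}. Yu, You and Pei \cite{YYP} formulated occupation-measure mean-field control (OM-MFC), a convex program over measures that allows general nonlinear dynamics. They showed that its linear minimization oracle is a family of classical optimal control problems, and obtained an error of $\mathcal O(1/k)$ after $k$ calls for FW and for its fully-corrective variant (FCFW). Their extension to heterogeneous populations has the same rate \cite{YYPhet}.

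Over general convex sets, the rate $1/k$ cannot be improved \cite{Jaggi,Lan}. Faster rates are known for polytopes \cite{LJ}, for strongly convex sets \cite{T4}, under local sharpness conditions \cite{Pokutta}, for nondegenerate sparse minimizers \cite{PW}, in a particular kernel herding problem \cite{WKP}, and for games with nondegenerate noise and strongly convex control costs \cite{LP}. The OM-MFC model assumes none of these properties. The classical assumption of an interior minimizer also fails for kernel problems in infinite dimensions \cite{BLO}. This leaves open how many optimal control solves the model actually requires.

We answer this question for Gaussian and Mat\'ern kernels. The structure we use is that bounded velocities limit how fast a population can change in time, while a smooth kernel limits how finely the cost resolves it in space. The main contributions are the following.
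\begin{itemize}
\item \textbf{A width-adaptive algorithm:} We add a log-determinant term to the corrective step of FCFW. Consider a smooth convex objective on a Hilbert space, and suppose that the oracle answers form a set with Kolmogorov widths $\mathcal O(n^{-\gamma})$. Then the new method has error and FW gap $\mathcal O(k^{-1-2\gamma})$ (Theorem~\ref{thm:abstract}). It does not use $\gamma$, and oracle errors do not accumulate.
\item \textbf{A cubic rate for OM-MFC:} For the Gaussian kernel, and under the standing assumptions of \cite{YYP}, the error is $\mathcal O(k^{-3})$ in every dimension. The constant does not depend on the running cost, the terminal cost or the initial distribution. Theorem~\ref{thm:upper} gives the rate for higher-order dynamics and for kernels of finite smoothness.
\item \textbf{Matching lower bounds:} For a chain of integrators in dimension $d\ge2$, these rates are optimal up to constants for Gaussian and Mat\'ern kernels, apart from one critical smoothness at which only the exponent is determined (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). The lower bounds apply to all randomized oracle algorithms and to all mixtures of $k$ trajectories. In the Gaussian case the hard instances have uniformly Lipschitz costs.
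\end{itemize}

The method builds on ideas from cutting-plane algorithms. Central dual prices in column generation go back to \cite{GHV}, and dual cutting planes were applied to aggregative problems in \cite{Wang}. Our corrective step is a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh \cite{TKE}. It replaces volume by a Gaussian relative entropy, a criterion also used in confidence-weighted learning \cite{CDP}. Truncating to $n$ coordinates and running a finite-dimensional cutting-plane method would leave an error of order $n^{-2\gamma}$. The regularization is what gains the remaining factor. The exponent $\frac12+\gamma$ is familiar from the metric entropy of convex hulls \cite{CKP}, and Siegel and Xu \cite{SX} proved entropy-based rates for the orthogonal greedy algorithm. That algorithm uses signed weights, which do not describe a population of agents. Our lower bounds adapt the simplex example of \cite{Jaggi,Lan} to control systems.

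Section~\ref{sec:problem} states the problem and the oracle model. Section~\ref{sec:widths} estimates the widths of the feasible set. Section~\ref{sec:method} presents and analyzes the algorithm. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:applications} treats applications, and Section~\ref{sec:conclusion} concludes. Two longer proofs are in the appendices.

\section{Motivation: Counting Optimal Control Solves}\label{sec:problem}

\subsection{The OM-MFC Problem}

We recall the model of \cite{YYP}. An agent obeys $\dot x=f(x,u)$ on $[0,T]$. Its state and control lie in compact sets $\mathcal X\subset\R^{n_x}$ and $\mathcal U\subset\R^{n_u}$, and $f$ is continuous and Lipschitz in $x$. The first $d\le n_x$ coordinates of $x$ form the \emph{position} $q$, through which the agents interact. The choice $d=n_x$ is allowed.

Given an initial law $\rho_0$, let $\Delta$ be the convex set of pairs of nonnegative measures, $\mu$ on $[0,T]\times\mathcal X\times\mathcal U$ and $\nu$ on $\mathcal X$, such that
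\[
\int v(T,\cdot)\,d\nu-\int v(0,\cdot)\,d\rho_0=\int(\partial_tv+\nabla_xv\cdot f)\,d\mu
\qquad\text{for all }v\in C^1.
\]
The time marginal of $\mu$ is Lebesgue measure. We write $\rho^\mu_t$ for the law of the position at time $t$. Every probability measure on admissible trajectories with initial law $\rho_0$, called a \emph{mixture}, defines an element of $\Delta$. The problem is
\begin{equation}\label{eq:problem}
J^*=\inf_{\Delta}J,\qquad
J(\mu,\nu)=\int\ell_0\,d\mu+\int\Psi\,d\nu
+\lambda\int_0^T\!\!\iint W(q-q')\,d\rho^\mu_t(q)\,d\rho^\mu_t(q')\,dt .
\end{equation}
Here $\ell_0$ and $\Psi$ are continuous and $\lambda>0$. The kernel $W$ is real, continuous, positive semidefinite and not identically zero. By Bochner's theorem,
\[
W(q)=\int_{\R^d}e^{i\xi\cdot q}\,d\Lambda(\xi)
\]
for a finite symmetric measure $\Lambda\ge0$.

\subsection{The Oracle}

A call to the oracle submits a continuous potential $g(t,q)$. For $\rho_0$-almost every initial state, the oracle solves
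\begin{equation}\label{eq:ocp}
\min_{\dot x=f(x,u)}\ \int_0^T\big(\ell_0(t,x,u)+g(t,q)\big)\,dt+\Psi(x(T)),
\end{equation}
and it returns the resulting mixture together with its cost. This is the linear minimization step of \cite[Theorem~5]{YYP}. We say that the oracle has \emph{accuracy} $\delta\ge0$ if the returned mixture minimizes $\int(\ell_0+g)\,d\mu+\int\Psi\,d\nu$ over $\Delta$ to within $\delta$. When $\rho_0$ is a point mass, one call solves one optimal control problem and returns one trajectory.

\subsection{Reformulation in a Hilbert Space}

Regard $H=L^2([0,T]\times\R^d,dt\otimes\Lambda;\mathbb C)$ as a real Hilbert space. To a pair in $\Delta$ we attach its linear cost $c$ and its \emph{feature} $s\in H$:
\begin{equation}\label{eq:feature}
c=\int\ell_0\,d\mu+\int\Psi\,d\nu,\qquad
s(t,\xi)=\sqrt{2\lambda}\int e^{i\xi\cdot q}\,d\rho_t^\mu(q).
\end{equation}
Both are affine in $(\mu,\nu)$, and
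\begin{equation}\label{eq:hilbert}
J=c+\tfrac12\|s\|^2,\qquad
\ip{s}{s'}=2\lambda\int_0^T\!\!\int W*\rho_t^\mu\,d\rho_t^{\mu'}\,dt,\qquad
\|s\|^2\le2\lambda TW(0).
\end{equation}
If $s$ is the feature of a mixture, then minimizing $c'+\ip s{s'}$ over $\Delta$ is an oracle call with potential $2\lambda W*\rho^\mu_t$. We write $s[q]$ for the feature of a single position trajectory $q(\cdot)$.

\section{Properties of the Feasible Set}\label{sec:widths}

The rate will be governed by how well features can be approximated by linear subspaces. The Kolmogorov widths of a set $S\subset H$ are
\[
d_n(S)=\inf_{\dim V\le n}\ \sup_{s\in S}\dist(s,V),\qquad n\ge0 .
\]
They do not change when $S$ is replaced by its closed convex hull.

\begin{Definition}[Kernel Smoothness]
The kernel $W$ has smoothness $r>0$ if $\Lambda\{|\xi|>R\}\le CR^{-2r}$ for some $C$ and all $R\ge1$.
\end{Definition}

The Gaussian kernel has smoothness $r$ for every $r$. The Mat\'ern kernel of smoothness $r$ is the kernel whose spectral density is proportional to $(1+|\xi|^2)^{-r-d/2}$. For example, $r=1/2$ gives $e^{-|q|}$.

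\begin{Theorem}[Widths of Trajectory Features]\label{thm:widths}
Let $m\ge1$ be an integer, let $W$ have smoothness $r\ne m(d+1)$, and put
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{m,\frac r{d+1}\Big\}.
\end{equation}
Let $S$ be the closed convex hull of $\{s[q]:\|q\|_{W^{m,\infty}(0,T)}\le M\}$. Then $d_n(S)\le A(n+1)^{-\gamma}$ for all $n\ge0$, where $A$ depends only on $W,\lambda,T,d,m,r,M$.
\end{Theorem}

The proof is in Appendix~\ref{app:widths}. The exponent $m$ reflects the time regularity of the trajectories. The exponent $r/(d+1)$ reflects the resolution of the kernel in space-time. Since $\mathcal X$ and $\mathcal U$ are compact, all admissible trajectories satisfy the required bound with $m=1$.

\section{A Centered Frank--Wolfe Method}\label{sec:method}

The algorithm applies to a more general problem. Let $H$ be a real Hilbert space, let $\mathcal C\subset\R\times H$ be convex, and let $F:H\to\R$ be convex with $1$-Lipschitz gradient. Its conjugate $F^*$ is then $1$-strongly convex. We minimize
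\[
J(p)=c+F(s)\qquad\text{over }p=(c,s)\in\mathcal C .
\]
Given $g\in H$, the oracle returns an \emph{atom} $p\in\mathcal C$ that minimizes $c+\ip gs$ to within $\delta$. The FW gap is
\[
\mathcal G(p)=\sup_{(c',s')\in\mathcal C}\big[c-c'+\ip{\nabla F(s)}{s-s'}\big],
\]
and convexity gives $J(p)-J^*\le\mathcal G(p)$. Problem~\eqref{eq:problem} is the case $F=F^*=\frac12\|\cdot\|^2$. There $\mathcal G$ is the average saving available to an agent that deviates alone in the associated potential game.

\subsection{The Corrective Step}

Suppose that the atoms $p_i=(c_i,s_i)$, $1\le i\le k$, have been returned. For $\alpha$ in the probability simplex, write $p_\alpha=(c_\alpha,s_\alpha)=\sum_i\alpha_ip_i$. FCFW minimizes $J(p_\alpha)$. The dual problem minimizes $F^*(g)-v$ subject to $v\le c_i+\ip g{s_i}$ for all $i$, and its solution lies on the boundary of this constraint set. We instead take the center of an ellipsoid inscribed in the set.

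Fix $\tau>0$. Let $V$ be the span of $s_1,\dots,s_k$, and put $a_i=(s_i/\sqrt\tau,-1)\in V\times\R$. For a positive definite operator $\Sigma$ on $V\times\R$, with block $\Sigma_{VV}$ on $V$, set
\[
\|a\|_\Sigma=\ip a{\Sigma a}^{1/2},\qquad
R(\Sigma)=\tfrac12\big(\tr\Sigma_{VV}-\dim V-\log\det\Sigma\big).
\]
The corrective step is
\begin{equation}\label{eq:master}
\begin{aligned}
\Phi=\min_{g\in H,\ v\in\R,\ \Sigma\succ0}\quad&\frac{F^*(g)-v}\tau+R(\Sigma)\\
\text{s.t.}\quad&\|a_i\|_\Sigma\le\frac{c_i+\ip g{s_i}-v}{\tau},\qquad 1\le i\le k .
\end{aligned}
\end{equation}
This program is convex in $(g,v,\Sigma^{1/2})$. We also define the concave function
\[
\Omega(\alpha)=\inf_{\Sigma\succ0}\Big[R(\Sigma)+\sum_i\alpha_i\|a_i\|_\Sigma\Big].
\]

\begin{Lemma}[Duality]\label{lem:duality}
The minimum in \eqref{eq:master} is attained. Neither $\Phi$ nor $\Omega$ changes if $V$ is replaced by a larger finite-dimensional subspace of $H$. On the simplex we have $\Omega\ge1$ and
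\begin{equation}\label{eq:dual}
\Phi=\max_\alpha\big[\Omega(\alpha)-J(p_\alpha)/\tau\big].
\end{equation}
A minimizer $(g,v,\Sigma)$ has Lagrange multipliers $\alpha$. They lie in the simplex and satisfy
\begin{equation}\label{eq:kkt}
g=\nabla F(s_\alpha),\qquad c_\alpha+\ip g{s_\alpha}-v\le2\tau\,\Omega(\alpha).
\end{equation}
\end{Lemma}

\begin{proof}
Let $e_j$ be the eigenvalues of $\Sigma_{VV}$, and let $\kappa^2$ be the Schur complement of $\Sigma_{VV}$ in $\Sigma$. Then
\[
R(\Sigma)=\tfrac12\sum_j(e_j-1-\log e_j)-\log\kappa .
\]
The last coordinate of $a_i$ is $-1$, so $\|a_i\|_\Sigma\ge\kappa$. For $\alpha$ in the simplex and $\bar\sigma=\sum_i\alpha_i\|a_i\|_\Sigma$, it follows that
\begin{equation}\label{eq:sigma}
R(\Sigma)+\bar\sigma\ge\bar\sigma-\log\bar\sigma\ge\max\{1,\bar\sigma/2\}.
\end{equation}
In particular $\Omega\ge1$.

By the first constraint, the objective of \eqref{eq:master} is at least
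\[
\big(F^*(g)-c_1-\ip g{s_1}\big)/\tau+\|a_1\|_\Sigma+R(\Sigma).
\]
On a sublevel set, $g$ and $\|a_1\|_\Sigma$ are therefore bounded, and the numbers $e_j$ and $\kappa$ stay in a compact subset of $(0,\infty)$. Hence $\Sigma$ stays in a compact subset of the positive definite cone and $v$ is bounded. Weak lower semicontinuity gives a minimizer.

Next let $\Sigma'$ act on $V'\times\R$ with $V'\supset V$, and let $\Sigma$ be its compression to $V\times\R$. Then $\|a_i\|_{\Sigma'}=\|a_i\|_\Sigma$. Fischer's determinant inequality and $e-1-\log e\ge0$ give $R(\Sigma')\ge R(\Sigma)$, with equality when $\Sigma'=\Sigma\oplus I$. Thus enlarging $V$ changes neither $\Phi$ nor $\Omega$.

Lowering $v$ makes all constraints strict, so strong duality holds and multipliers exist. The Lagrangian is
\[
\frac{F^*(g)-v}\tau+R(\Sigma)+\sum_i\alpha_i\Big(\|a_i\|_\Sigma-\frac{c_i+\ip g{s_i}-v}\tau\Big).
\]
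Minimizing over $v$ forces $\sum_i\alpha_i=1$. The function $F^*(g)-\ip g{s_\alpha}$ has minimum $-F(s_\alpha)$, attained only at $g=\nabla F(s_\alpha)$. Minimizing over $\Sigma$ produces $\Omega(\alpha)$. This proves \eqref{eq:dual} and the first part of \eqref{eq:kkt}. At the optimum $\Omega(\alpha)=R(\Sigma)+\bar\sigma$, and complementary slackness gives $c_\alpha+\ip g{s_\alpha}-v=\tau\bar\sigma$. The second part of \eqref{eq:kkt} now follows from \eqref{eq:sigma}.
\end{proof}

By \eqref{eq:dual}, the weights minimize $J(p_\alpha)-\tau\Omega(\alpha)$, a regularized form of the FCFW problem. By \eqref{eq:kkt}, $g$ is the gradient at a feasible mixture. For OM-MFC the oracle therefore receives the same kind of subproblem as in \cite{YYP}. In that case one may take $g\in V$, and \eqref{eq:master} has $\mathcal O(k^2)$ variables. Its data are the costs $c_i$ and the Gram matrix $\ip{s_i}{s_j}$, both of which FCFW already computes. Algorithm~\ref{alg:cfw} gives the full method.

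\begin{algorithm}[ht]
\caption{Centered Frank--Wolfe}\label{alg:cfw}
\begin{algorithmic}[1]
\Require A number $\tau_0>0$ with $\|s\|^2\le\tau_0$ for all $(c,s)\in\mathcal C$.
\State Call the oracle at $\nabla F(0)$ to obtain $p_1$. Set $\hat p\gets p_1$ and $\tau\gets\tau_0$.
\For{$k=1,2,\dots$}
\State Solve \eqref{eq:master} for $p_1,\dots,p_k$ to obtain $(g,v,\Sigma)$ and multipliers $\alpha$.
\State Call the oracle at $g=\nabla F(s_\alpha)$ to obtain $p_{k+1}$.
\If{$c_{k+1}+\ip g{s_{k+1}}\ge v$}
\State $\hat p\gets p_\alpha$ and $\tau\gets\tau/2$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity in a Hilbert Space}

The analysis rests on two estimates. Each time the test in Step~5 fails, $\Phi$ increases by an absolute constant. On the other hand, $\Omega$ is bounded in terms of the widths, however many atoms have been collected.

\begin{Lemma}[Progress]\label{lem:progress}
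Let $(g,v,\Sigma)$ solve \eqref{eq:master}, and suppose that $c_{k+1}+\ip g{s_{k+1}}\le v$. Let $\Phi'$ be the value of \eqref{eq:master} for $p_1,\dots,p_{k+1}$ and the same $\tau$. Then $\Phi'\ge\Phi+\log(9/8)$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:duality}, we may pose both problems on $V=\operatorname{span}\{s_1,\dots,s_{k+1}\}$, extending $\Sigma$ by the identity. Let $(g',v',\Sigma')$ solve the new problem. Denote the right-hand sides of the constraints at the two solutions by $\eta_i$ and $\eta_i'$. Write
\[
\Sigma=LL^\top,\qquad\Sigma'=LD^2L^\top,\qquad
\theta=\|a_{k+1}\|_{\Sigma'}/\|a_{k+1}\|_\Sigma,
\]
where $D$ is diagonal with positive entries $D_j$. Let $(\bar g,\bar v)$ be the midpoint of $(g,v)$ and $(g',v')$. Strong convexity gives
\begin{equation}\label{eq:strong}
F^*(\bar g)\le\tfrac12\big(F^*(g)+F^*(g')\big)-\tfrac18\|g'-g\|^2.
\end{equation}
We construct $\bar\Sigma$ such that $(\bar g,\bar v,\bar\Sigma)$ satisfies the first $k$ constraints and has objective at most $\frac12(\Phi+\Phi')-\frac12\log(9/8)$. This objective is at least $\Phi$, which proves the lemma.

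\emph{Case $\theta\le1/2$.} Take $\bar\Sigma=L\big(\frac{I+D}2\big)^2L^\top$. The triangle inequality gives $\|a_i\|_{\bar\Sigma}\le\frac12(\eta_i+\eta'_i)$ for $i\le k$, so the point is feasible. Since $\bar\Sigma\preceq\frac12(\Sigma+\Sigma')$, its trace term is at most the average of the two trace terms. Moreover,
\[
\log\det\bar\Sigma=\tfrac12(\log\det\Sigma+\log\det\Sigma')+\sum_j\log\frac{(1+D_j)^2}{4D_j}.
\]
All terms of the sum are nonnegative. One of them is at least $\log(9/8)$, because $\min_jD_j\le\theta\le1/2$.

\emph{Case $\theta>1/2$.} Let $P_V$ be the orthogonal projection onto $V$, and put
\[
w=\Big(\frac{P_V(g'-g)}{\sqrt\tau},\frac{v'-v}\tau\Big),\qquad
\Sigma_0=LDL^\top,\qquad\bar\Sigma=\Sigma_0+\tfrac14ww^\top .
\]
Then $\ip{a_i}w=\eta_i'-\eta_i$. The Cauchy--Schwarz inequality gives $\|a\|_{\Sigma_0}^2\le\|a\|_\Sigma\|a\|_{\Sigma'}$ for every $a$. Hence, for $i\le k$,
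\[
\|a_i\|^2_{\bar\Sigma}\le\eta_i\eta_i'+\tfrac14(\eta'_i-\eta_i)^2=\tfrac14(\eta_i+\eta_i')^2,
\]
and the point is feasible. Again $\Sigma_0\preceq\frac12(\Sigma+\Sigma')$. The rank-one term adds at most $\|g'-g\|^2/(8\tau)$ to the trace part of $R$, and \eqref{eq:strong} cancels this increase. Finally,
\[
\log\det\bar\Sigma=\tfrac12(\log\det\Sigma+\log\det\Sigma')+\log\big(1+\tfrac14\ip w{\Sigma_0^{-1}w}\big).
\]
For $a=a_{k+1}$ we have $\ip aw=\eta'_{k+1}-\eta_{k+1}\ge\|a\|_{\Sigma'}$, since $\eta_{k+1}\le0$. Therefore
\[
\ip w{\Sigma_0^{-1}w}\ge\frac{\ip aw^2}{\|a\|_{\Sigma_0}^2}\ge\theta>\tfrac12,
\]
and the last logarithm is at least $\log(9/8)$.
\end{proof}

\begin{Lemma}[Size of the Regularizer]\label{lem:size}
Let $\gamma>0$, and suppose that $s_1,\dots,s_k$ belong to a set $S$ with $d_n(S)\le A(n+1)^{-\gamma}$ for all $n\ge0$. If $\tau\le A^2$, then on the simplex
\[
\Omega(\alpha)\le E(\tau):=6(\gamma+2)\,(A^2/\tau)^{1/(2\gamma+2)}.
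\]
\end{Lemma}

\begin{proof}
Let $l\ge0$ be the least integer for which $n=2^l$ satisfies $n^{\gamma+1}\ge A/\sqrt\tau$. Then $n\le2(A^2/\tau)^{1/(2\gamma+2)}$. For $0\le j\le l$, choose a subspace of dimension at most $2^j$ that is within $A2^{-j\gamma}$ of every point of $S$. Let $V_j$ be the sum of the subspaces with indices $0,\dots,j$, and let $V_{-1}=\{0\}$. The space $V_j\ominus V_{j-1}$ has dimension at most $2^j$, and the projection of any $s\in S$ onto it has norm at most $A2^{-(j-1)\gamma}$.

Enlarge $V$ so that it contains $V_l$. Let $\Sigma^{1/2}$ act as multiplication by $2^{-(\gamma+1)(l+1-j)}$ on $V_j\ominus V_{j-1}$, and as the identity on the orthogonal complement of $V_l$ in $V\times\R$. Then
\[
\|a_i\|_\Sigma\le1+\frac{An^{-\gamma}}{\sqrt\tau}\Big(1+\sum_{j=0}^l2^{-(l+1-j)}\Big)\le1+2n.
\]
Since $\Sigma\preceq I$,
\[
R(\Sigma)\le-\log\det\Sigma^{1/2}\le(\gamma+1)(\log2)\sum_{j=0}^l2^j(l+1-j)\le3(\gamma+1)n.
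\]
Adding the two estimates gives $\Omega(\alpha)\le3(\gamma+2)n\le E(\tau)$.
\end{proof}

\begin{Theorem}[Width-Adaptive Complexity]\label{thm:abstract}
Run Algorithm~\ref{alg:cfw} with an oracle of accuracy $\delta$. Suppose that the set $S$ of returned features satisfies $d_n(S)\le A(n+1)^{-\gamma}$ for all $n\ge0$, where $\gamma>0$ and $A^2\ge\tau_0$. Let $\hat p_k$ be the value of $\hat p$ after $k$ oracle calls. Then, for all $k\ge1$,
\[
J(\hat p_k)-J^*\le\mathcal G(\hat p_k)\le C_\gamma A^2k^{-1-2\gamma}+2\delta,
\]
where $C_\gamma$ depends only on $\gamma$.
\end{Theorem}

\begin{proof}
Stage $j\ge0$ consists of the iterations with $\tau=\tau_j:=2^{-j}\tau_0$. Put $E_j=E(\tau_j)$ and $\epsilon_j=4\tau_jE_j$. The sequence $E_j$ increases geometrically, and $\epsilon_j$ decreases. We first show that
\begin{equation}\label{eq:incumbent}
\mathcal G(\hat p)\le\epsilon_j+\delta\qquad\text{throughout stage }j.
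\end{equation}
For $j=0$, the choice of $p_1$ gives, for every $(c,s)\in\mathcal C$,
\[
c_1-c+\ip{\nabla F(s_1)}{s_1-s}\le\delta+\|s_1\|\,\|s_1-s\|\le\delta+2\tau_0 .
\]
For $j\ge1$, the point $\hat p=p_\alpha$ was set when the test succeeded in stage $j-1$. At that moment $\inf_{\mathcal C}(c+\ip gs)\ge v-\delta$. By \eqref{eq:kkt} and Lemma~\ref{lem:size}, $\mathcal G(p_\alpha)\le2\tau_{j-1}E_{j-1}+\delta\le\epsilon_j+\delta$. This proves \eqref{eq:incumbent}.

Now consider a stage with $\epsilon_j\ge\delta$. Since $\hat p$ is a mixture of stored atoms, \eqref{eq:dual} shows that every value of $\Phi$ in this stage satisfies
\[
1-J(\hat p)/\tau_j\le\Phi\le E_j-J^*/\tau_j .
\]
By \eqref{eq:incumbent}, this interval has length at most $9E_j-1$. By Lemma~\ref{lem:progress}, the test fails at most $(9E_j-1)/\log(9/8)\le77E_j-2$ times. The stage therefore uses at most $77E_j$ calls, counting the initial call in stage $0$.

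Suppose that the algorithm is in stage $j$ after $k$ calls. If $\epsilon_j<\delta$, the claim follows from \eqref{eq:incumbent}. Otherwise
\[
k\le77\sum_{i\le j}E_i\le C'_\gamma(A^2/\tau_j)^{1/(2\gamma+2)},
\]
and so $\epsilon_j=24(\gamma+2)A^2(\tau_j/A^2)^{(2\gamma+1)/(2\gamma+2)}\le C_\gamma A^2k^{-1-2\gamma}$.
\end{proof}

\subsection{Complexity over Occupation Measures}

\begin{Theorem}[OM-MFC Complexity]\label{thm:upper}
Apply Algorithm~\ref{alg:cfw} to \eqref{eq:problem}, with $\tau_0=2\lambda TW(0)$ and an oracle of accuracy $\delta$. Suppose that the returned trajectories satisfy $\|q\|_{W^{m,\infty}}\le M$, as is always the case for $m=1$ and some $M$. Let $W$ have smoothness $r\ne m(d+1)$, and define $\gamma$ by \eqref{eq:gamma}. After $k$ calls, the output $(\mu_k,\nu_k)$ is a convex combination of the returned mixtures, and
\[
J(\mu_k,\nu_k)-J^*\le\mathcal G(\mu_k,\nu_k)\le Ck^{-1-2\gamma}+2\delta .
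\]
The constant depends only on $W,\lambda,T,d,m,r,M$. For the Gaussian kernel one may take $\gamma=m$. In particular, for that kernel the bound $Ck^{-3}+2\delta$ always holds.
\end{Theorem}

\begin{proof}
Let $\mathcal C$ be the image of $\Delta$ under \eqref{eq:feature}, and let $F=\frac12\|\cdot\|^2$. By \eqref{eq:hilbert} and \eqref{eq:kkt}, every query is an instance of \eqref{eq:ocp}. The returned features lie in the set $S$ of Theorem~\ref{thm:widths}. Increase $A$ if necessary so that $A^2\ge\tau_0$, and apply Theorem~\ref{thm:abstract}. For the Gaussian kernel choose any $r>m(d+1)$.
\end{proof}

Standard FW with steps $\alpha_k=2/(k+2)$ cannot achieve this rate. Suppose that $W$ is Gaussian, $\rho_0$ is a point mass, and an optimal swarm occupies more than one position during a time interval. Its feature satisfies $\|s^*\|<\sqrt{\tau_0}$, whereas a single trajectory has a feature of norm $\sqrt{\tau_0}$. The features $\tilde s_k$ of the FW iterates then obey
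\[
\|\tilde s_{k+1}-s^*\|+\|\tilde s_k-s^*\|\ge\alpha_k\big(\sqrt{\tau_0}-\|s^*\|\big).
\]
Since $J-J^*\ge\frac12\|s-s^*\|^2$ on $\Delta$, at least one of any two consecutive errors is of order $k^{-2}$ or larger.

\section{Lower Bounds}\label{sec:lower}

In this section $d\ge2$, and the agents are chains of integrators released from one point:
\begin{equation}\label{eq:chain}
q^{(m)}=u,\qquad|u|\le1,\qquad q(0)=\dots=q^{(m-1)}(0)=0 .
\end{equation}
The set $\mathcal X$ contains all reachable states, and the costs have the form $\ell_0(t,q)$ and $\Psi(q)$. The set $\Gamma$ of position trajectories is compact in the uniform norm. The control set is convex, so the superposition principle \cite[Theorem~8.2.1]{AGS} shows that every pair in $\Delta$ has the same state marginals, and hence the same cost, as a mixture.

An algorithm may know everything except $\Psi$. It may submit arbitrary continuous potentials, chosen adaptively and at random, and it may output any element of $\Delta$. The oracle is exact. It breaks ties lexicographically, using the coordinates of $q$ at a fixed dense sequence of times. Every nonempty compact subset of $\Gamma$ has a least element in this order.

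\begin{Definition}[Hard Family]
A finite family of instances that differ only in $\Psi$ is $(k,\epsilon)$-hard if both of the following hold.
\begin{enumerate}
\item[(i)] In each instance, every mixture of at most $k$ trajectories has $J-J^*\ge\epsilon$.
\item[(ii)] For every algorithm that makes at most $k$ calls, there is an instance on which its output has $J-J^*\ge\epsilon$ with probability at least $3/4$.
\end{enumerate}
\end{Definition}

\begin{Theorem}[Lower Bounds]\label{thm:lower}
Consider \eqref{eq:chain} with $d\ge2$. In each of the following cases there is $c>0$ such that the conclusion holds for all large $k$.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda$ has a finite second moment and that its support has nonempty interior. Then there is a $(k,ck^{-1-2m})$-hard family. Its costs $\ell_0$ and $\Psi$ are bounded and Lipschitz on the state set, uniformly in $k$.
\item[(b)] Suppose that $\Lambda$ has a density bounded below by a positive multiple of $|\xi|^{-2r-d}$ for large $|\xi|$. Then there is a $(k,ck^{-1-2r/(d+1)})$-hard family with continuous costs.
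\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. The running cost creates $2k$ lanes and rewards an even spread of the swarm over them. The terminal cost hides one favorable endpoint in each lane, and a call can find at most one of these endpoints.

\begin{Corollary}[Minimax Rate]\label{cor:minimax}
For \eqref{eq:chain} with $d\ge2$, let $\mathcal E_k$ be the infimum, over algorithms with $k$ calls, of the worst-case expected error over all continuous $\ell_0$ and $\Psi$. As $k\to\infty$,
\[
\mathcal E_k=
\begin{cases}
\Theta(k^{-1-2m})&\text{for the Gaussian kernel, and for Mat\'ern kernels with }r>m(d+1),\\
k^{-1-2m+o(1)}&\text{for the Mat\'ern kernel with }r=m(d+1),\\
\Theta(k^{-1-2r/(d+1)})&\text{for Mat\'ern kernels with }r<m(d+1).
\end{cases}
\]
The same estimates hold for the worst-case error of the best mixture of $k$ trajectories.
\end{Corollary}

\begin{proof}
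Theorem~\ref{thm:upper} gives the upper bounds, with an output that uses at most $k$ trajectories. In the critical case, apply it with any smaller value of $r$. Theorem~\ref{thm:lower}(a) gives the lower bound in the first case, and Theorem~\ref{thm:lower}(b) gives it in the other two.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{UAV Swarms and Satellite Constellations}

For velocity-controlled vehicles with a speed limit and Gaussian repulsion, in the plane or in space, the optimal worst-case rate is $k^{-3}$. Accuracy $\epsilon$ thus takes $\Theta(\epsilon^{-1/3})$ calls, compared with the $\mathcal O(\epsilon^{-1})$ guarantee of \cite{YYP}.

In the satellite model of \cite{YYP}, the Gaussian kernel depends only on position and the thrust is bounded. On a compact state set that excludes the center of the Earth, gravity is bounded as well. Theorem~\ref{thm:upper} then applies with $m=2$ and gives $\mathcal O(k^{-5})$. Our matching lower bound concerns the double integrator, and we do not claim it for Keplerian dynamics.

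\subsection{Smooth Costs}

Theorem~\ref{thm:abstract} involves only the trajectories that the oracle actually returns. The same algorithm therefore speeds up when optimal trajectories are smoother than general admissible ones. The next result covers the UAV model of \cite{YYP} with a smooth obstacle potential.

\begin{Corollary}[Automatic Acceleration]
Let $\dot q=u$, without state or control constraints, and minimize $J$ over mixtures with a compactly supported initial law. Let $W$ be Gaussian, and let
\[
\ell_0=\tfrac a2|u|^2+V_{\rm obs}(q),\qquad\Psi=\tfrac b2|q-q_g|^2,\qquad a>0,\ b\ge0 .
\]
Suppose that $V_{\rm obs}$ has bounded continuous derivatives of orders $0,\dots,m-1$, where $m\ge2$. With an exact oracle, Algorithm~\ref{alg:cfw} has error $\mathcal O(k^{-1-2m})$. If the assumption holds for every $m$, the error decays faster than any power of $k$.
\end{Corollary}

\begin{proof}
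The submitted potentials are bounded by $2\lambda W(0)$. Comparison with a resting agent bounds $\int|u|^2dt$, and hence $\sup|q|$, uniformly over all returned trajectories. Each of them satisfies the Euler--Lagrange equation
\[
a\ddot q(t)=\nabla V_{\rm obs}(q(t))+2\lambda\int\nabla W\big(q(t)-y(t)\big)\,dP(y),
\]
where $P$ is zero or a mixture of earlier trajectories. This gives a uniform bound in $C^2$. A uniform bound in $C^j$, for $2\le j<m$, bounds the right-hand side in $C^{j-1}$ and so gives a uniform bound in $C^{j+1}$. Now apply Theorems~\ref{thm:widths} and~\ref{thm:abstract}, with $\mathcal C$ generated by the mixtures of finite cost.
\end{proof}

\subsection{Agents with Noise}

\begin{Corollary}[Controlled Diffusions]
Let each agent follow a controlled diffusion $X_t$ on the torus $(\R/2\pi\mathbb Z)^d$, with bounded costs, bounded drift and a bounded, possibly degenerate, diffusion matrix. Let $W$ be smooth, periodic and positive semidefinite. Define $J$ as in \eqref{eq:problem} from the expected costs and the laws of $X_t$, and minimize it over mixtures of policies. If the oracle solves the single-agent stochastic control problem to accuracy $\delta$, then Algorithm~\ref{alg:cfw} has error at most $Ck^{-3}+2\delta$.
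\end{Corollary}

\begin{proof}
Here $\Lambda$ is supported on $\mathbb Z^d$, with rapidly decaying weights, and $s(t,\xi)=\sqrt{2\lambda}\,\mathbb E e^{i\xi\cdot X_t}$. By It\^o's formula, $s(\cdot,\xi)$ is Lipschitz with constant $C(1+|\xi|)^2$. Approximate it by a step function with $\lfloor n(1+|\xi|)^{-d-1}\rfloor$ equal steps, or by zero if this number vanishes. The total dimension is $\mathcal O(n)$. The error at frequency $\xi$ is at most $C(1+|\xi|)^{d+3}/n$, which has norm $\mathcal O(1/n)$ in $H$. Theorem~\ref{thm:abstract} applies with $\gamma=1$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For OM-MFC with Gaussian interactions in dimension at least two, the optimal worst-case error after $k$ oracle calls is of order $k^{-3}$. It is attained by a Frank--Wolfe method that uses the usual optimal control subproblems and a regularized corrective step. The same method attains the optimal exponent for higher-order integrators and for Mat\'ern kernels.

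These results count oracle calls. The corrective step is more expensive than the quadratic program of FCFW, the constants depend on the dimension and the kernel bandwidth, and we have not tested the method numerically. The hard instances depend on $k$, so a fixed instance may converge faster. It remains open whether unregularized FCFW has the same worst-case rate, and whether low-rank updates can replace the log-determinant program.

\appendix

\section{Proof of Theorem~\ref{thm:widths}}\label{app:widths}

Constants in this appendix depend only on the data listed in the theorem.

\emph{Decomposition in space.} Choose a smooth compactly supported function $\chi$ equal to one on $\{|q|\le M\}$. Regard $e_\xi(q)=\chi(q)e^{i\xi\cdot q}$ as a periodic function on a larger cube, and fix an integer $N>r$. Let $S_l$ be the tensor-product de la Vall\'ee Poussin means. These are linear operators with values in the trigonometric polynomials of degree at most $2^{l+1}$ in each variable. By Jackson's theorem \cite{DL}, applied in each variable, they satisfy
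\[
\|e-S_le\|_\infty\le C\min\{\|e\|_\infty,\,2^{-lN}\|e\|_{C^N}\}.
\]
Define $\varphi(q)=(e_\xi(q))_\xi\in L^2(\Lambda)$. Summing over dyadic shells in $\xi$ and using the smoothness of $W$, we obtain
\[
\sup_q\|\varphi(q)-S_l\varphi(q)\|^2_{L^2(\Lambda)}
\le C\int\min\big\{1,\,2^{-2lN}(1+|\xi|)^{2N}\big\}\,d\Lambda(\xi)\le C2^{-2lr}.
\]
Thus $\varphi=\sum_{l\ge0}\varphi_l$, where $\varphi_0=S_0\varphi$ and $\varphi_l=(S_l-S_{l-1})\varphi$ for $l\ge1$. Each $\varphi_l$ is a trigonometric polynomial with coefficients in $L^2(\Lambda)$. Its values lie in a fixed real subspace of dimension at most $C2^{ld}$ and have norm at most $C2^{-lr}$. By Bernstein's inequality, applied to linear functionals of $\varphi_l$, its derivatives of order $j\le m$ have norm at most $C2^{l(j-r)}$.

\emph{Approximation in time.} Let $\|q\|_{W^{m,\infty}}\le M$. Then $s[q](t)=\sqrt{2\lambda}\sum_l\varphi_l(q(t))$, and the chain rule bounds the $m$-th time derivative of $\varphi_l(q(t))$ by $C2^{l(m-r)}$. Let $\theta_l>0$ be parameters. If $\theta_l\ge1$, approximate this term by Taylor polynomials of degree $m-1$ on $\lceil2^l\theta_l\rceil$ equal time intervals. If $\theta_l<1$, approximate it by zero. The approximants lie in a subspace of $H$ that does not depend on $q$, with
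\[
\text{dimension}\le C\sum_{l:\,\theta_l\ge1}2^{l(d+1)}\theta_l,\qquad
\text{error}\le C\sum_l2^{-lr}\min\{1,\theta_l^{-m}\}.
\]

If $r>m(d+1)$, choose $b$ with $d+1<b<r/m$, and set $\theta_l=n2^{-lb}$. The dimension is at most $Cn$ and the error is at most $Cn^{-m}$.

If $r<m(d+1)$, choose $b$ with $r/m<b<d+1$. For an integer $l_0\ge0$, set $\theta_l=2^{(l_0-l)b}$. The dimension is at most $C2^{l_0(d+1)}$ and the error is at most $C2^{-l_0r}$.

Widths are nonincreasing in $n$, bounded by $\sqrt{2\lambda TW(0)}$, and unchanged by passing to the closed convex hull. The theorem follows in both cases. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $n=2k$. Both constructions use the following objects:
\begin{itemize}
\item reference trajectories $y_1,\dots,y_n\in\Gamma$, with mean feature $\bar s=\frac1n\sum_js[y_j]$;
\item a continuous penalty $\pi(t,q)\ge0$, for which we write $\Pi(q)=\int_0^T\pi(t,q(t))\,dt$;
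\item numbers $\beta,\vartheta>0$ and sets $Z_1,\dots,Z_n\subset\R^d$ of $64n$ points each, where all $64n^2$ points are more than $2\vartheta$ apart.
\end{itemize}
For each $z=(z_1,\dots,z_n)\in\prod_jZ_j$, define an instance by
\begin{equation}\label{eq:instance}
\ell_0(t,q)=\pi(t,q)-\frac{2\lambda}n\sum_jW(q-y_j(t)),\qquad
\Psi_z(q)=3\beta\min\Big\{1,\ \min_j\frac{|q-z_j|}\vartheta\Big\}.
\end{equation}
The open ball of radius $\vartheta$ about $z_j$ is called \emph{well} $j$. By \eqref{eq:hilbert}, a mixture $P$ with feature $s$ satisfies
\begin{equation}\label{eq:tracking}
J(P)+\tfrac12\|\bar s\|^2=\tfrac12\|s-\bar s\|^2+\int\big(\Pi(q)+\Psi_z(q(T))\big)\,dP(q).
\end{equation}

\subsection{A Criterion for Hardness}

\begin{Lemma}[Hidden Wells]\label{lem:wells}
The family \eqref{eq:instance} is $(k,\beta/4)$-hard if the following two conditions hold.
\begin{enumerate}
\item[(H1)] For every $j$ and every $z_j\in Z_j$, there is $q\in\Gamma$ with $q(T)=z_j$, $\Pi(q)=0$ and $\|s[q]-s[y_j]\|^2\le\beta/8$.
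\item[(H2)] For every set $K$ of $k$ indices, there is $\psi\in H$ with $\ip\psi{\bar s}+\frac12\|\psi\|^2\le\beta/4$ and the following property. The quantity $\ip\psi{s[q]}+\Pi(q)$ is at least $-2\beta$ for all $q\in\Gamma$, and at least $7\beta/8$ when $\dist(q(T),Z_j)\le\vartheta$ for some $j\in K$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Mixing the trajectories in (H1) with equal weights shows that $J^*+\frac12\|\bar s\|^2\le\beta/16$.

Let $K$ be a set of $k$ indices, and suppose that $P$ sends mass at most $1/16$ to the wells with indices outside $K$. Take $\psi$ from (H2). The quantity $\ip\psi{s[q]}+\Pi(q)+\Psi_z(q(T))$ is at least $-2\beta$ for trajectories ending in those wells. It is at least $7\beta/8$ for all other trajectories, since $\Psi_z=3\beta$ outside the wells. Using $\frac12\|s-\bar s\|^2\ge\ip\psi{s-\bar s}-\frac12\|\psi\|^2$ in \eqref{eq:tracking}, we get
\begin{equation}\label{eq:gap}
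J(P)-J^*\ge\Big(\frac{15}{16}\cdot\frac78-\frac2{16}-\frac14-\frac1{16}\Big)\beta\ge\frac\beta4 .
\end{equation}
A mixture of $k$ trajectories meets at most $k$ wells. This proves property (i).

For property (ii), fix the random seed of the algorithm and choose the $z_j$ independently and uniformly. Say that well $j$ is \emph{found} if some returned trajectory ends in it. At most $k$ wells are found.

Let $\Psi^{-j}$ be the terminal cost with well $j$ removed. It is at least $\Psi_z$, with equality outside well $j$. Suppose that the answer to a query under $\Psi_z$ ends outside well $j$. Then the optimal value under $\Psi^{-j}$ is the same, and the minimizers under $\Psi^{-j}$ form a subset of the original minimizers that contains this answer. The tie-breaking rule therefore returns the same answer. By induction over the calls, if well $j$ is not found, the output equals the output under $\Psi^{-j}$.

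The output under $\Psi^{-j}$ is independent of $z_j$, and the $64n$ candidates for well $j$ are disjoint. The expected mass that it sends to well $j$ is thus at most $1/(64n)$. Summing over $j$, the expected mass that the actual output sends to wells that were not found is at most $1/64$. By Markov's inequality, this mass is at most $1/16$ with probability at least $3/4$. In that event \eqref{eq:gap} applies, with any $K$ containing the found wells. Averaging over the seed and choosing the worst $z$ proves (ii).
\end{proof}

In the rest of the appendix, $I=[T/2,T]$. We fix a smooth function $\zeta:[0,T]\to[0,1]$ that vanishes near $0$ and equals one on $I$. The first two coordinate vectors are $\mathbf e_1$ and $\mathbf e_2$. Given $K$, we set $\varepsilon_j=1$ for $j\in K$ and $\varepsilon_j=-1$ otherwise, so that $\sum_j\varepsilon_j=0$.

\subsection{Proof of Part (a)}

\emph{The lanes.} The functions $\sigma_j(t)=\sin(4\pi jt/T)$ are orthogonal in $L^2(I)$, with squared norm $T/4$. For small constants $c_0,c_1>0$, put
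\[
a=c_0n^{-m},\qquad\eta=n^{-9/8},\qquad\beta=c_1a^2/n,\qquad\vartheta=3\beta,\qquad b=448\,n\beta,
\]
and define
\[
y_j(t)=\zeta(t)\big(a\sigma_j(t)\mathbf e_1+j\eta\,\mathbf e_2\big),\qquad1\le j\le n.
\]
Lane $j$ consists of the trajectories $y_j+w\zeta\mathbf e_2$ with $0\le w\le b$. They belong to $\Gamma$ when $c_0$ is small and $n$ is large. Let $Y_t$ be the union of the lanes at time $t$, and set
\[
\pi(t,q)=\dist(q,Y_t),\qquad Z_j=\{y_j(T)+7\beta l\,\mathbf e_2:1\le l\le64n\}.
\]
We have $b=\mathcal O(a^2)=o(\eta)$. For large $n$, distinct lanes are therefore more than $\eta/2$ apart on $I$, and the points of the sets $Z_j$ are separated as required.

The trajectories in $\Gamma$ are uniformly Lipschitz, so $\pi$ is Lipschitz uniformly in $n$. The second moment assumption makes $W$ Lipschitz, and $\Psi_z$ is $1$-Lipschitz. This gives the asserted bounds on the costs. The same assumption shows that $\|s[y_j+w\zeta\mathbf e_2]-s[y_j]\|^2=\mathcal O(b^2)=o(\beta)$, which proves (H1).

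\emph{The test function.} Choose an open ball in the support of $\Lambda$. The monomials in $\xi$ are linearly independent in $L^2(\Lambda)$ on this ball. We can therefore find $\omega\in L^2(\Lambda)$, supported in the ball, with finitely many prescribed moments. Choose them so that
\[
\phi(q):=\operatorname{Re}\int e^{i\xi\cdot q}\,\overline{\omega(\xi)}\,d\Lambda(\xi)=q_1+\mathcal O\big(|q|^{8(m+1)}\big)\qquad\text{as }q\to0.
\]
The function $\phi$ is globally Lipschitz and does not depend on $n$. Points of $Y_t$ have norm $\mathcal O(n^{-1/8})$, so $\phi(q)=q_1+\mathcal O(a/n)$ on $Y_t$. Given $K$, put
\[
B(t)=\frac{4\beta}{aT}\,\mathbf 1_I(t)\sum_j\varepsilon_j\sigma_j(t),\qquad
\psi(t,\xi)=\frac{B(t)\,\omega(\xi)}{\sqrt{2\lambda}} .
\]
Then $\ip\psi{s[q]}=\int_IB(t)\phi(q(t))\,dt$, and
\[
\int_IB\,a\sigma_j\,dt=\varepsilon_j\beta,\qquad
\|B\|_{L^2}^2=\frac{4c_1\beta}T,\qquad
\|B\|_\infty\le\frac{4c_1a}T,\qquad
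a\|B\|_{L^1}=\mathcal O(\beta\sqrt n).
\]
Fix $c_1$ so small that $\frac12\|\psi\|^2\le\beta/8$. Along any measurable selection from $Y_t$, replacing $\phi(q)$ by $q_1$ changes the integral by $\mathcal O(\beta/\sqrt n)$. In particular $\ip\psi{\bar s}=o(\beta)$, and the first requirement of (H2) holds.

\emph{Arbitrary trajectories.} Let $q\in\Gamma$. For $t\in I$, let $j(t)$ be the least index of a lane nearest to $q(t)$. For large $n$ we have $\|B\|_\infty\operatorname{Lip}(\phi)\le1/2$. Comparing $q(t)$ with the nearest point of that lane gives
\begin{equation}\label{eq:nearest}
\ip\psi{s[q]}+\Pi(q)\ge\int_IB(t)\,a\sigma_{j(t)}(t)\,dt+\tfrac12\Pi(q)-o(\beta),
\end{equation}
uniformly in $q$ and $K$.

Suppose first that $\pi(t,q(t))\ge\eta/4$ for some $t\in I$. This function of $t$ is uniformly Lipschitz, so $\Pi(q)\ge c\eta^2=cn^{-9/4}$. The integral in \eqref{eq:nearest} is $\mathcal O(\beta\sqrt n)=\mathcal O(n^{-5/2})$. The right-hand side thus exceeds $\beta$ for large $n$.

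Otherwise $q$ stays within $\eta/4$ of the lanes on $I$. By continuity, $j(t)$ equals a constant $j$, and the right-hand side of \eqref{eq:nearest} is at least $\varepsilon_j\beta-o(\beta)$. If $q(T)$ is within $\vartheta$ of $Z_{j'}$, then $j=j'$. This proves (H2). Since $\beta$ is a constant multiple of $k^{-1-2m}$, Lemma~\ref{lem:wells} gives part (a). \qed

\subsection{Proof of Part (b)}

We use Ingham's inequality \cite{Ingham}. If real numbers $\lambda_j$ are separated by a gap larger than $2\pi/|I|$, then $\int_I|\sum_jb_je^{i\lambda_jt}|^2dt\ge c\sum_j|b_j|^2$. The constant $c>0$ depends only on $|I|$ and the gap.

\emph{The reference trajectories.} For a small constant $c_0>0$ and a mesh size $h>0$, consider
\[
y(t)=\zeta(t)(x+vt\,\mathbf e_1),\qquad
x\in h\mathbb Z^d\cap[0,c_0]^d,\qquad v\in\tfrac{4h}T\mathbb Z\cap[0,c_0].
\]
These trajectories belong to $\Gamma$, and their number is of order $h^{-d-1}$. Choose $h$ to be a small constant multiple of $n^{-1/(d+1)}$, and select $n$ of them as $y_1,\dots,y_n$.

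Let $\theta=(\theta_{x,v})$ be real coefficients, equal to zero for trajectories that were not selected. Let $Q=[2\pi/h,4\pi/h]^d$. On $Q$ the density of $\Lambda$ is at least $ch^{2r+d}$. For $\xi\in Q$, the frequencies $\xi_1v$ are separated by at least $8\pi/T>2\pi/|I|$. Ingham's inequality and Parseval's identity on $Q$ give
\begin{align*}
\Big\|\mathbf 1_I\sum_j\theta_js[y_j]\Big\|^2
&\ge ch^{2r+d}\int_Q\int_I\Big|\sum_ve^{i\xi_1vt}\sum_x\theta_{x,v}e^{i\xi\cdot x}\Big|^2dt\,d\xi\\
&\ge c'h^{2r+d}\sum_v\int_Q\Big|\sum_x\theta_{x,v}e^{i\xi\cdot x}\Big|^2d\xi
=\varrho^2|\theta|^2,
\end{align*}
where $\varrho^2=c'(2\pi)^dh^{2r}$. Thus the Gram matrix of the vectors $\mathbf 1_Is[y_j]$ is at least $\varrho^2$ times the identity. Put $\beta=\varrho^2/(4n)$. For every $K$, there is $\psi$ in the span of these vectors with
\[
\ip\psi{s[y_j]}=\varepsilon_j\beta\quad\text{for all }j,\qquad
\|\psi\|^2\le n\beta^2/\varrho^2=\beta/4 .
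\]
It vanishes for $t\notin I$ and satisfies $\ip\psi{\bar s}=0$.

\emph{The lanes.} Since $d\ge2$, the segments $\{y_i(t)-y_j(t):t\in I\}$ have Lebesgue measure zero. There are therefore arbitrarily small vectors $w_j$ such that the points $y_j(t)+w_j$ are distinct for each $t\in I$. Let lane $j$ consist of the trajectories $y_j+\zeta w$ with $|w-w_j|\le b$. For small $b>0$, the lanes lie in $\Gamma$ and are disjoint at each time in $I$.

The map $q\mapsto e^{i\xi\cdot q}\in L^2(\Lambda)$ is uniformly continuous. We can thus take the $w_j$ and $b$ so small that two further properties hold. Every trajectory $y_j+\zeta w$ of lane $j$ has a feature within $\sqrt{\beta/8}$ of $s[y_j]$. Also, every $q\in\Gamma$ whose position stays in lane $j$ throughout $I$ satisfies
\begin{equation}\label{eq:lane}
\big|\ip\psi{s[q]}-\varepsilon_j\beta\big|\le\beta/16\qquad\text{for every }K.
\end{equation}
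Choose $Z_j$ in the interior of the ball of endpoints of lane $j$. Choose $\vartheta$ so small that the points are separated as required and the closed $\vartheta$-neighborhood of $Z_j$ lies in that ball. Let $Y_t$ be the union of the lanes at time $t$, and set $\pi(t,q)=M_0\dist(q,Y_t)$. Then (H1) holds for every $M_0>0$.

A trajectory with zero penalty stays in one lane throughout $I$, by continuity, and so satisfies \eqref{eq:lane}. Consider a compact subset of $\Gamma$ that contains such a trajectory. As $M_0\to\infty$, the minimum of $\ip\psi{s[q]}+\Pi(q)$ over this set converges to the minimum over its trajectories of zero penalty. For the set $\Gamma$ itself, the limit is at least $-17\beta/16$. For the set of trajectories ending within $\vartheta$ of $\bigcup_{j\in K}Z_j$, it is at least $15\beta/16$. There are finitely many sets $K$, so (H2) holds for large $M_0$. Since $\beta$ is a constant multiple of $k^{-1-2r/(d+1)}$, Lemma~\ref{lem:wells} gives part (b). \qed

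\end{document}
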